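# Limits of Parallel Remote Sampling with Applications to Generic and Noisy Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time that $m$ classical parties need to simulate local measurements on an entangled state when each can send and receive one bit per step. Brassard, Devroye and Gravel asked whether their parallel speed-up for the GHZ state extends to remote sampling in general. We show that it does not. For fixed local dimension $d$ and large $m$, the optimal expected time of exact simulation is $\Theta(m\log d)$ for almost all pure states, if any number of auxiliary parties may take part on a fixed schedule. The lower bound allows shared randomness and any fixed error below $1/e$. The obstruction also survives noise. We construct states of $m$ qubits, each depolarized at a small constant rate, for which $O(m)$ bits exchanged with a single leader simulate arbitrary measurements, yet every parallel protocol needs $\Omega(m)$ steps. In a large enough fixed dimension, this holds at any positive noise rate below $1/2$. By contrast, $O(\log^2 m)$ expected steps suffice for arbitrary measurements on GHZ states, W states and matrix product states of bounded bond dimension.

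**Keywords:** communication complexity, classical simulation of entanglement, exact sampling, parallel time, random states, algebraic geometry codes.

## 1. Introduction

Consider $m\ge2$ parties, called *custodians*, the $i^{\text{th}}$ of whom holds a parameter $\theta_i$. Together, these parameters $\theta=(\theta_1,\dots,\theta_m)$ define a probability vector $p(\theta)=(p_x(\theta))_{x\in\mathbb X}$ on a set $\mathbb X=\mathbb X_1\times\dots\times\mathbb X_m$ of cardinality $n$. *Remote sampling* asks each custodian to output some $X_i$ so that $(X_1,\dots,X_m)$ has distribution $p(\theta)$. In the simulation of entanglement, $\rho$ is a known state of $m$ systems of dimension $d$, each $\theta_i$ describes a measurement (POVM) $\{M_{ij}\}_j$ with finitely many outcomes, and

$$p_x(\theta)=\mathrm{Tr}\big(\rho\,(M_{1x_1}\otimes\dots\otimes M_{mx_m})\big).$$

Brassard, Devroye and Gravel [1] solved this problem exactly with $O(m^2)$ expected bits when the dimensions and numbers of outcomes are bounded. Every bit passes through one *leader*, who needs $m$ steps merely to hear from everybody. They had shown earlier [2] that this bottleneck can be avoided for equatorial measurements on the GHZ state, which take $O(\log^2m)$ expected steps in parallel. For arbitrary von Neumann measurements on that state, they obtained $O(m\log m)$ steps. Ref. [1] asks in its conclusion whether the parallel approach extends to remote sampling in general.

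Much has since been learned about the *amount* of communication, in the worst case [3] and in expectation [4]. Such bounds say little about time as a function of $m$, because $m$ bits can travel at once. For instance, the lower bound of $m\lg m-2m$ bits for the GHZ state [5] yields only a logarithmic bound on time. The separations for shallow quantum circuits, noiseless [6] or noisy [7], do not go beyond logarithmic depth either.

There are reasons to expect fast protocols. Quantum correlations carry no signal, local computation is free, and shared randomness can hold a sample of any fixed distribution, however complicated. Nevertheless, we prove that linear time is necessary.

Section 2 defines the model and gives a criterion for slowness that involves no quantum theory. Section 3 applies it to random pure states. Almost all states of $m$ qubits require at least $0.228\,m-O(\sqrt m)$ expected steps for exact simulation, even with two measurements per party. In dimension $d$, for two mutually unbiased bases and with shared randomness, the optimal time lies between

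$$\big(1-\lg(1+d^{-1/2})\big)m-O(\sqrt m)\quad\text{and}\quad m-1 .$$

Thus, in large dimension, nothing is much faster than telling every input to everybody.

Section 4 gives upper bounds. With enough auxiliary parties, they match the lower bound for arbitrary measurements, up to a factor independent of $m$ and $d$ once $m$ is large. With few auxiliary parties, a factor $\log m$ remains open. We also simulate states of bounded rank along a balanced tree in $O(\log^2m)$ expected steps, which improves exponentially on the $O(m\log m)$ bound of Ref. [2].

Random states lose their hardness under local noise. In Section 5 we construct states that keep it. For these states, total communication and parallel time are both $\Theta(m)$, so parallelism saves at most a constant factor.

The lower bound combines Shannon's counting argument [8] with concentration of measure, in the spirit of Ref. [9]. The closest earlier work is that of Aaronson, Buhrman and Kretschmer [10], who turn one-way communication bounds into lower bounds against classical advice, and of Kretschmer et al. [11], who prove such communication bounds for random states under several ensembles of measurements, including product ones. We claim no novelty for that template. Our contributions are its use for parallel time, a test that gives the sharp constants, the matching protocols and the noisy construction. The last uses the multiplication property of algebraic geometry codes, as in secret sharing [12] and in quantum codes with addressable transversal gates [13,14].

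## 2. Remote Sampling in Parallel

Besides the custodians, we allow *helpers*, who have neither input nor output. The leader of Ref. [1] is a helper. All parties know the map $\theta\mapsto p(\theta)$. Local computation and local sampling are free and exact, but only bits can be communicated.

**Definition 1.** A *parallel protocol* proceeds in synchronous steps and is of one of two kinds.

* In a *scheduled* protocol, there is any finite number of helpers. At each step, each party sends at most one bit and receives at most one bit. Who talks to whom at each step does not depend on $\theta$.
* In an *adaptive* protocol, there are at most $m$ helpers. At each step, each party prepares one bit for every other party, chooses one party to listen to, and receives the bit which that party prepared for him. His choices may depend on everything he knows.

The *time* $\tau$ is the step at which the last custodian produces his output. The *error* on $\theta$ is the total variation distance between the output distribution and $p(\theta)$.

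Allowing a fixed number of bits per step changes the time by at most a constant factor. Our lower bounds hold for both kinds of protocol, with unlimited shared randomness. Our upper bounds are scheduled, and use no shared randomness unless we say so.

Once all its randomness is fixed, a protocol stopped after $T$ steps computes a function of $\theta$ with values in $\mathbb X\cup\{\bot\}$, where $\bot$ means that some custodian has not finished. There are few such functions.

**Lemma 1.** *Suppose that each $\theta_i$ takes at most $K$ values and each $x_i$ at most $d$ values, where $K$ and $d$ are constants. For $T=O(m)$, the set $\mathcal F_T$ of all functions computed by deterministic parallel protocols stopped after $T$ steps satisfies $\lg|\mathcal F_T|=O(m^22^T)$.*

**Proof.** In an adaptive protocol, each of at most $2m$ parties follows a table indexed by his parameter and the bits received so far. The table has fewer than $K2^{T+1}$ rows of $O(m)$ bits each.

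For scheduled protocols, consider a bit computed by some party after $t$ steps, as a function of $\theta$. It is specified by the parameter that this party holds (if any), a table of $K2^t$ bits, and the $t$ bits that he received. A step without reception counts as the constant $0$. The bit received at step $j+1$ was itself computed by some party after $j$ steps. Hence $b(t)$ bits describe the function, where

$$b(t)=\lceil\lg(m+1)\rceil+K2^t+\sum_{j<t}b(j).$$

The solution is $b(t)=2^t\big(\lceil\lg(m+1)\rceil+K+Kt/2\big)$, whatever the number of helpers. The joint output is determined by $O(m)$ such bits with $t=T$. ∎

Let $\theta$ now be uniform on a finite set, and call $s(\theta,x)=n\,p_x(\theta)$ the *score* of outcome $x$. The next definition says that no function in a given set can steer away from low scores.

**Definition 2.** The family $p$ is *$\delta$-unpredictable* for a set $\mathcal F$ of functions if

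$$\Big|\,\mathbf P\{f(\theta)\ne\bot,\ s(\theta,f(\theta))\le t\}-\mathbf P\{f(\theta)\neq\bot\}\,(1-e^{-t})\Big|\le\delta$$

for all $t\in[0,1]$ and all $f$ that are constant or belong to $\mathcal F$.

**Theorem 1.** *Let $p$ be $\delta$-unpredictable for $\mathcal F$. Consider a sampler whose output $X$ equals $F(\theta)$ whenever $F(\theta)\ne\bot$, where $F$ is a random element of $\mathcal F$ independent of $\theta$. Let $\alpha=\mathbf P\{F(\theta)\ne\bot\}$. Then the error $\varepsilon$ of the sampler, averaged over $\theta$, satisfies*

$$\varepsilon\ \ge\ \alpha-1+e^{-\alpha}-3\delta\ \ge\ \alpha^2/e-3\delta .$$

**Proof.** We test whether the score is at most $\alpha$. Averaging Definition 2 over $F$ gives

$$\mathbf P\{s(\theta,X)\le\alpha\}\ge\alpha(1-e^{-\alpha})-\delta. \tag{1}$$

Let $S$ be the score of a uniform outcome independent of $\theta$, and let $\Phi$ be its distribution function. The constant functions in Definition 2 show that $|\Phi(t)-(1-e^{-t})|\le\delta$ on $[0,1]$. If $X^*$ has distribution $p(\theta)$, then

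$$\mathbf P\{s(\theta,X^*)\le\alpha\}=\mathbf E\big(S\,\mathbf 1_{S\le\alpha}\big)=\int_0^\alpha\big(\Phi(\alpha)-\Phi(t)\big)\,dt\le1-e^{-\alpha}-\alpha e^{-\alpha}+2\delta. \tag{2}$$

The probabilities in Eqs. (1) and (2) differ by at most $\varepsilon$, which proves the first inequality. The second holds because $(\alpha-1+e^{-\alpha})/\alpha^2=\int_0^1(1-u)e^{-\alpha u}\,du$ is decreasing in $\alpha$ and equals $1/e$ at $\alpha=1$. ∎

Because the threshold depends on $\alpha$, the theorem shows that an exact sampler almost never finishes early. We shall therefore lose no constant factor in passing to expected time. The value $1/e$ at $\alpha=1$ is also sharp: uniform outputs need no communication and have average error $\int_0^1\Phi(t)\,dt\le 1/e+\delta$.

## 3. A Lower Bound for the Simulation of Generic Entanglement

Fix $K\ge2$ orthonormal bases of $\mathbb C^d$ such that vectors from different bases have inner product at most $c<1$ in modulus, and define

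$$R=\lg\frac{K}{1+(K-1)c}>0. \tag{3}$$

Parameter $\theta_i\in\{1,\dots,K\}$ selects the basis of custodian $i$. Write $e_{\theta,x}$ for the product vector that corresponds to outcome $x$. For a pure state $\psi$, we have $n=d^m$ and $p_x(\theta)=|\langle e_{\theta,x}|\psi\rangle|^2$. A *random state* is a uniformly distributed unit vector, and "almost all" refers to a probability that tends to $1$ as $m$ grows. In this section, hidden constants may depend on $d$, $K$ and $c$. We need three facts.

**Fact 1.** For every function $f$ with values in $\mathbb X\cup\{\bot\}$ and every vector $v$,

$$\mathbf E_\theta\big(\mathbf 1_{f(\theta)\ne\bot}\,|\langle e_{\theta,f(\theta)}|v\rangle|^2\big)\le2^{-Rm}\|v\|^2 .$$

Indeed, the best constant is $K^{-m}$ times the norm of the Gram matrix of the vectors $e_{\theta,f(\theta)}$. Its entry $(\theta,\theta')$ has modulus at most $c^j$, where $j$ is the Hamming distance between $\theta$ and $\theta'$. Its absolute row sums, and hence its norm, are therefore at most $(1+(K-1)c)^m$.

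**Fact 2** (Lévy's lemma [15, Theorem 5.1.4]). There is an absolute constant $c_0>0$ such that, for a random state $\psi\in\mathbb C^n$ and any real $L$-Lipschitz function $Y$ on the unit sphere,

$$\mathbf P\{|Y(\psi)-\mathbf EY|>u\}\le2\exp(-c_0nu^2/L^2).$$

**Fact 3.** For a fixed unit vector $v$, the variable $|\langle v|\psi\rangle|^2$ has the beta distribution with parameters $1$ and $n-1$. Thus, uniformly for $t\in[0,4]$ and $n\ge4$,

$$\mathbf P\{n|\langle v|\psi\rangle|^2\le t\}=1-(1-t/n)^{n-1}=1-e^{-t}+O(1/n).$$

**Lemma 2.** *Let $\mathcal F$ be a set of functions, chosen independently of $\psi$, with $\lg|\mathcal F|=O(2^{Rm}/m^5)$. The family $p$ defined by a random state $\psi$ is $O(1/m)$-unpredictable for $\mathcal F$, except with probability $\exp(-\Omega(2^{Rm}/m^4))$.*

**Proof.** Add the constant functions to $\mathcal F$, which preserves the hypothesis. For integers $0\le j\le m+2$, let $\zeta_j(z)=\min(1,\max(0,j-mz))$ and

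$$Y_{f,j}(\psi)=\mathbf E_\theta\Big(\mathbf 1_{f(\theta)\ne\bot}\ \zeta_j\big(\sqrt n\,|\langle e_{\theta,f(\theta)}|\psi\rangle|\big)\Big).$$

Each $\zeta_j$ is $m$-Lipschitz. By the Cauchy–Schwarz inequality and Fact 1, $Y_{f,j}$ has Lipschitz constant at most $m\sqrt{n2^{-Rm}}$. By Fact 2, it is within $1/m$ of its mean except with probability $2\exp(-c_02^{Rm}/m^4)$. A union bound makes this true for all $f$ and $j$ at once, with the stated probability.

Given $t\in[0,1]$, take $j=\lfloor m\sqrt t\rfloor$. Then $\zeta_j(z)\le\mathbf 1_{z^2\le t}\le\zeta_{j+2}(z)$ for $z\ge 0$, so the first probability in Definition 2 lies between $Y_{f,j}$ and $Y_{f,j+2}$. By Fact 3, both have mean $\mathbf P\{f(\theta)\ne\bot\}(1-e^{-t})+O(1/m)$. ∎

**Theorem 2.** *Except for a fraction $\exp(-\Omega(2^{Rm}/m^4))$ of the pure states of $m$ systems of dimension $d$, the following holds. Every parallel protocol that simulates the chosen bases with average error $\varepsilon<1/e$ on uniform $\theta$ satisfies*

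$$\mathbf E(\tau)\ge\big(1-\sqrt{e\varepsilon}\big)Rm-O(\sqrt m).$$

**Proof.** Take $T=\lfloor Rm-7\lg m\rfloor$. The set $\mathcal F_T$ does not depend on the state, and $\lg|\mathcal F_T|=O(2^{Rm}/m^5)$ by Lemma 1. Lemma 2 therefore applies. The randomness of any protocol, shared and private, selects an element of $\mathcal F_T$ independently of $\theta$. Theorem 1 gives

$$\mathbf P\{\tau\le T\}\le\sqrt{e\varepsilon}+O(m^{-1/2}),$$

and $\mathbf E(\tau)\ge T\,\mathbf P\{\tau>T\}$. ∎

For the computational and Fourier bases, $R=1-\lg(1+d^{-1/2})$, which exceeds $0.228$ for qubits and tends to $1$ as $d$ grows. Conversely, $m-1$ steps suffice for two bases when randomness is shared. The custodians pass their one-bit parameters round a ring until everyone knows $\theta$, and then they all draw the same sample from $p(\theta)$. This proves the two-sided bound of the Introduction.

More bases give a larger rate.

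**Fact 4.** There is an absolute constant $c_1>0$ such that every dimension $d\ge2$ admits bases with $R\ge c_1\lg d$. To see this, draw $K=d$ independent random bases. There are fewer than $d^4/2$ pairs of vectors from different bases, and each has squared overlap above $t$ with probability at most $e^{-t(d-1)}$. Hence $c^2\le4\ln d/(d-1)$ is achievable, which gives $R\ge(\frac12-o(1))\lg d$. The two bases above cover the finitely many remaining dimensions.

## 4. Parallel Protocols for Arbitrary Measurements

In this section, hidden constants are absolute, and $A\le B$ means that $B-A$ is positive semidefinite. Both of our protocols rely on two operations on matrices of size at most $\chi\times\chi$, where $\chi\ge2$.

**Fact 5** (thinning). Given finitely many matrices $H_j\ge0$, there are random weights $\lambda_j\ge0$, at most $\chi^2$ of them nonzero, such that $\sum_j\lambda_jH_j=\sum_jH_j$ always, and $\mathbf E(\lambda_j)=1$ whenever $H_j\ne0$. Indeed, give weight $0$ to the zero matrices. The nonnegative weights on the others that preserve the sum form a bounded polytope defined by at most $\chi^2$ real equations. Its vertices have at most $\chi^2$ nonzero coordinates, and the all-ones vector is an average of vertices. This is the usual decomposition into extremal measurements [16].

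**Fact 6** (rounding). If $0\le H\le4I$ and $0<\gamma<1$, there is a matrix $A$ with dyadic entries, described by $O(\chi^2\lg(\chi/\gamma))$ bits, such that

$$H+\gamma I\le A\le H+3\gamma I .$$

It suffices to round the entries of $H+2\gamma I$ to within $\gamma/\chi$, keeping the matrix Hermitian. We call $A$ a *$\gamma$-rounding* of $H$.

**Theorem 3.** *Arbitrary measurements on any state of $m$ systems of dimension $d$ can be simulated exactly in expected time $O(m\lg d+d^4\lg(md))$ with $d^{O(m)}$ helpers. With a single helper, expected time $O(md^4\lg(md))$ suffices.*

**Proof.** Each custodian first thins his POVM, independently of the others. Since $p_x$ is multilinear, this does not change the final distribution. We may thus assume $d^2$ outcomes per custodian, so that $n=d^{2m}$.

Let $\gamma=(md)^{-8}$. All custodians simultaneously hand $\gamma$-roundings $A_{ij}$ of their matrices $M_{ij}$ to helpers, which takes $O(d^4\lg(md))$ steps. Omitting the indices $ix_i$ from the tensor factors, define

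$$l_x=2\,\mathrm{Tr}\Big(\rho\bigotimes A\Big)-\mathrm{Tr}\Big(\rho\bigotimes(A+3\gamma I)\Big).$$

Expanding the products and using $0\le M\le A\le M+3\gamma I$, we get

$$\bigotimes A-\bigotimes M\ \le\ \bigotimes(M+3\gamma I)-\bigotimes M\ \le\ \bigotimes(A+3\gamma I)-\bigotimes A .$$

Hence $l_x\le p_x$. Moreover, $\sum_xl_x\ge2-(1+6\gamma d^2)^m=1-O(m\gamma d^2)$.

Let $t=\lceil\lg(n/\gamma)\rceil$. From the $A_{ij}$ and fixed $O(m\lg d)$-bit approximations of the entries of $\rho$, the helpers compute $\tilde l_x$ within $2^{-t}$ of $l_x$, and set $L_x=\max(0,\lfloor2^t\tilde l_x\rfloor-1)$. Then

$$2^tl_x-3\le L_x\le2^tp_x .$$

They lay out consecutive intervals of lengths $L_x$ in $\{1,\dots,2^t\}$ and draw a uniform element of that set. If it falls in the interval of $x$, each custodian is told his $x_i$. Otherwise, they announce a failure, which has probability $O(m\gamma d^2)$.

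This computation consists of products of $m+1$ numbers, sums of $d^{O(m)}$ terms, comparisons and disjunctions, on numbers of $O(m^2\lg d)$ bits. With fan-in two, $B$-bit numbers can be multiplied or compared in depth $O(\lg B)$, and $N$ of them can be added in depth $O(\lg N+\lg B)$ [17, Chapter 3]. The total depth is therefore $O(m\lg d)$. Unfold the circuit into one formula per output bit, copy the input bits and random bits by repeated doubling, and assign one helper to each gate. This takes $O(m\lg d)$ steps and $d^{O(m)}$ helpers.

After a failure, a leader collects the $A_{ij}$ and samples the residual distribution

$$r_x=\frac{2^tp_x-L_x}{2^t-\sum_yL_y},$$

which makes the overall distribution exactly $p$. He uses Algorithm 2 of Ref. [1]. By Eq. (7) there, it samples any distribution on $n$ points from $\lceil\lg n\rceil$-bit approximations of its probabilities and an expected number of at most nine one-bit refinements. The denominator of $r_x$ is a positive integer, so $a+t$ bits of $p_x$ give $a$ bits of $r_x$. By Fact 11 of Ref. [1], these follow from $a+O(m\lg d)$ bits of each POVM entry. The leader thus needs $O(m^2d^4\lg d)$ expected bits, and at most $O(m)$ times as many steps on a round-robin schedule. Weighted by the failure probability, this contributes $O(1)$.

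A single helper can instead receive all the $A_{ij}$ and evaluate the circuit himself, which gives the second claim. ∎

Combining Theorems 2 and 3 with Fact 4 gives the following.

**Corollary 1.** *There are absolute constants $c_2,c_3>0$ such that, for every fixed $d\ge 2$ and almost all pure states as $m\to\infty$, the optimal expected time of a scheduled protocol that exactly simulates arbitrary measurements lies between $c_2\,m\lg d$ and $c_3\,m\lg d$.*

We now turn to states for which the parallel approach does generalize. Consider a rooted binary tree of height $h$ whose leaves are the custodians and whose internal nodes have two children. For each node $v$ other than the root, let $\Pi_v$ project onto the support of the reduced state of the systems below $v$. Suppose that every $\Pi_v$ has rank at most $\chi$. Operators at $v$ are written as matrices on that support, which is contained in the tensor product of the supports at the children of $v$.

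The idea is to thin the joint measurement at every node, so that at most $\chi^2$ partial outcomes survive there. A binary tree is also used for sampling in Ref. [2], and by Koenig and Tomamichel [18], who treat shallow one-dimensional circuits and count real operations rather than transmitted bits. Set $\gamma=1/(12m\chi^2)$.

> **Algorithm 1.** Rejection sampling along a tree
>
> 1. From the leaves upwards, each node $v$ other than the root does the following.
>    * If $v$ is leaf $i$, it forms $H_j=\Pi_vM_{ij}\Pi_v$ for each outcome $j$. Otherwise, it forms $H_j=\Pi_v(A\otimes A')\Pi_v$ for each pair $j$ of candidates of its two children, where $A$ and $A'$ are their envelopes.
>    * It thins the $H_j$. Its *candidates* are the indices with $\lambda_j>0$.
>    * For each candidate, it sends to its parent the *envelope* $A_j$, a $\gamma$-rounding of $\lambda_jH_j$.
> 2. The root selects a pair of candidates of its children with probability $\frac12\mathrm{Tr}(\rho(A\otimes A'))$ and passes the selection down the tree. With the remaining probability, go to line 1.
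> 3. The root accepts with the probability $r$ of Eq. (4) below. Otherwise, go to line 1.
> 4. Each custodian outputs his selected candidate.

Define the *true operator* of a candidate as $G_j=\lambda_j\Pi_vM_{ij}\Pi_v$ at a leaf, and as $G_j=\lambda_j\Pi_v(G\otimes G')\Pi_v$ elsewhere, where $G$ and $G'$ are the true operators of its two constituents. By induction, $0\le G_j\le A_j$. For the pair selected by the root, let

$$r=\frac{\mathrm{Tr}(\rho(G\otimes G'))}{\mathrm{Tr}(\rho(A\otimes A'))}\in[0,1]. \tag{4}$$

**Theorem 4.** *Under the rank assumption above, Algorithm 1 simulates arbitrary measurements exactly. It can be implemented without helpers in expected time $O(h\chi^4\lg(m\chi))$.*

**Proof.** Let $N_v$ be the number of nodes in the subtree of $v$. Thinning preserves sums and rounding adds at most $3\gamma\chi^2I=I/(4m)$. By induction, the envelopes at $v$ sum to at most $(1+\frac1{4m})^{N_v}I$. Since $(1+\frac1{4m})^{2m}<2$, the probabilities in line 2 sum to less than one, and Fact 6 applies throughout.

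Each candidate at $v$ designates a distinct partial outcome $y$. Let $G^v(y)$ be its true operator, or $0$ if no candidate designates $y$. Then

$$\mathbf E\big(G^v(y)\big)=\Pi_v\Big(\bigotimes_iM_{iy_i}\Big)\Pi_v .$$

This follows by induction: the two subtrees are independent, $\lambda_j$ has conditional mean $1$ if $H_j\neq0$, and $\Pi_v(G\otimes G')\Pi_v=0$ if $H_j=0$. One trial therefore outputs $x$ with probability exactly $p_x/2$. The algorithm is correct and makes two trials on average.

It remains to implement line 3. The root draws $U$ uniformly in $[0,1]$ and requests passes $t=1,2,\dots$ until he can compare $U$ with $r$. In pass $t$, let $\beta=2^{-t}/(4m)$. Each node sends up one matrix $B_j$ for its selected candidate. This is a $(\beta\gamma/3)$-rounding of $G_j$ at a leaf, and of $\lambda_j\Pi_v(B\otimes B')\Pi_v$ elsewhere. We claim that

$$G_j\le B_j\le G_j+\big((1+\beta)^{N_v}-1\big)A_j .$$

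The lower bound is immediate. For the upper bound, $B\le G+aA$ and $B'\le G'+a'A'$ imply

$$B\otimes B'\le G\otimes G'+(a+a'+aa')\,A\otimes A' .$$

Furthermore, $\lambda_j\Pi_v(A\otimes A')\Pi_v\le A_j$, and rounding adds at most $\beta\gamma I\le\beta A_j$. This proves the claim, and shows that every matrix being rounded is at most $2A_j\le4I$.

Replacing $G,G'$ by $B,B'$ in Eq. (4) thus locates $r$ in an interval of length $(1+\beta)^{2m}-1\le2^{-t}$. Pass $t+1$ is needed with probability at most $2^{-t}$.

Each custodian plays his own leaf and at most one internal node. He has at most four neighbours, so a periodic schedule serves every edge in both directions every $O(1)$ steps. Lines 1 and 2 take $O(h\chi^4\lg(m\chi))$ steps, and pass $t$ takes $O(h\chi^2(t+\lg(m\chi)))$ steps. Summing over passes and trials proves the theorem. ∎

On a balanced tree, GHZ and W states have $\chi=2$. Matrix product states of bond dimension $D$ have $\chi\le D^2$ if the leaves follow the order of the chain. For bounded $D$, all these states can be simulated in $O(\log^2m)$ expected steps.

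## 5. A Lower Bound in the Presence of Noise

Suppose now that each system is *depolarized at rate $\eta$*: independently of the others, it is replaced with probability $\eta$ by the maximally mixed state. The scores of a random state then concentrate near $1$, and the argument of Section 3 fails. Ordinary error correction does not repair it. Encoding each system separately, so that all blocks are decoded correctly, calls for blocks of logarithmic size and loses a factor $\log m$. We need a code of constant rate on which exponentially many different measurements can all be performed locally.

**Theorem 5.** *For every $0<\eta<1/2$, there are a dimension $d$ and a constant $c_4>0$ such that, for all large $m$, some pure state of $m$ systems of dimension $d$ has the following properties once depolarized at rate $\eta$.*

1. *Arbitrary measurements can be simulated exactly through a single leader with $O(m)$ bits in the worst case.*
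2. *Every parallel protocol whose error is at most $\varepsilon<1/e$ on every $\theta$ has expected time at least $(1-\sqrt{e\varepsilon})\,c_4m-O(\sqrt m)$ on some $\theta$. This holds even if the measurements are restricted to a fixed finite set of bases.*

*If $\eta\le1/150$, one can take $d=2$, with the Pauli $X$ and $Y$ bases in the second statement.*

Hidden constants in this section depend on $\eta$. Let $\ell\ge16$ be a power of $2$, to be chosen later. Let $\mathbb F$ be the field with $q=\ell^2$ elements, and let $\mathrm{tr}:\mathbb F\to\mathbb F_2$ be its trace. We begin with a version of the standard mutually unbiased bases [19].

**Fact 7.** Identify $\mathbb F$ with $\mathbb F_2^{\lg q}$, and let $\Lambda$ be the set of linear forms that are either a coordinate or a sum of two distinct coordinates. The products $\mu(u)\mu(v)$ for $\mu\in\Lambda$ span the symmetric bilinear forms. For each $\theta\in\mathbb F$, there is thus a set $\Lambda_\theta\subseteq\Lambda$ such that $\mathrm{tr}(\theta uv)=\sum_{\mu\in\Lambda_\theta}\mu(u)\mu(v)$. Let $\varphi_\theta(u)=\mathrm i^{\,|\{\mu\in\Lambda_\theta:\,\mu(u)=1\}|}$, where $\mathrm i=\sqrt{-1}$. Since $\mathrm i^{a\oplus b}=\mathrm i^a\mathrm i^b(-1)^{ab}$ for bits $a$ and $b$,

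$$\varphi_\theta(u+v)=\varphi_\theta(u)\,\varphi_\theta(v)\,(-1)^{\mathrm{tr}(\theta uv)}. \tag{5}$$

**Fact 8.** The vectors

$$e_{\theta,x}=q^{-1/2}\sum_{u\in\mathbb F}\varphi_\theta(u)(-1)^{\mathrm{tr}(xu)}|u\rangle\qquad(\theta,x\in\mathbb F)$$

form $q$ orthonormal bases with $c=1/\ell$, so that Eq. (3) gives $R\ge\lg(\ell/2)\ge3$. Indeed, for $\theta\ne\theta'$, write $\langle e_{\theta,x}|e_{\theta',x'}\rangle=q^{-1}\sum_u\xi(u)$. The phase $\xi$ obeys Eq. (5) with $\theta+\theta'$ in the sign, whence

$$\Big|\sum_u\xi(u)\Big|^2=\sum_v\xi(v)\sum_u(-1)^{\mathrm{tr}((\theta+\theta')uv)}=q .$$

As before, the same notation with vector subscripts denotes tensor products.

**Fact 9.** Encode $|u\rangle$ in $|\Lambda|$ qubits as $\bigotimes_{\mu\in\Lambda}|\mu(u)\rangle$. Basis $\theta$ can then be measured one qubit at a time. Measure $Y$ on the qubits in $\Lambda_\theta$ and $X$ on the others, obtain bits $o_\mu$, and let $x$ be the element such that $\mathrm{tr}(xu)=\sum_\mu o_\mu\mu(u)$ for all $u$. The measured product vector has component $2^{-|\Lambda|/2}\varphi_\theta(u)(-1)^{\mathrm{tr}(xu)}$ on the encoding of $|u\rangle$, and every $x$ arises from equally many strings $o$. Hence $x$ has the right distribution. For $q=256$, this uses $36$ qubits.

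**Fact 10** (Garcia and Stichtenoth [20]). For each $k\in\{\ell,\ell^2,\ell^3,\dots\}$, there is a curve over $\mathbb F$ of genus $g\le k$ with at least $(\ell-1)k$ rational points.

Put $N=(\ell-3)k$ and choose distinct rational points $P_\infty,P_1,\dots,P_N,Q_1,\dots,Q_k$. Let $\mathcal L(a)$ be the space of functions whose only pole is at $P_\infty$, of order at most $a$. We use two standard properties [21, Chapter 1]. A nonzero element of $\mathcal L(a)$ has at most $a$ zeros. If $a-b\ge2g-1$, then by the Riemann–Roch theorem its elements take arbitrary values at any $b$ rational points other than $P_\infty$.

Let $V=\mathcal L(N/2-1)$ and $w=N/2-3k$. Write $f(P)\in\mathbb F^N$ and $f(Q)\in\mathbb F^k$ for the two vectors of values of $f$. The map $f\mapsto f(P)$ is injective on $\mathcal L(N-2)$, which contains $V$ and all products of two elements of $V$. Elements of $V$ take arbitrary values at the $Q_j$ together with any $w$ of the $P_i$.

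**Fact 11.** Let $\mathcal C$ be the set of $a\in\mathbb F^N$ for which some $b\in\mathbb F^k$ satisfies

$$a\cdot f(P)=b\cdot f(Q)\quad\text{for all }f\in V.$$

This $b$ is unique, and we call it the *label* of $a$. The labelling is linear, and it is onto because $f\mapsto f(P)$ is injective. Every nonzero $a\in\mathcal C$ has more than $w$ nonzero entries. Otherwise, some $f\in V$ would vanish at all the $Q_j$ and at exactly all but one of the points in the support of $a$, contradicting the defining equation.

We encode $k$ systems of dimension $q$ into $N$ such systems by the isometry

$$J|y\rangle\ \propto\sum_{f\in V:\ f(Q)=y}|f(P)\rangle\qquad(y\in\mathbb F^k).$$

**Lemma 3.** *For every $\sigma\in\mathbb F^k$, there are $\theta(\sigma),z(\sigma)\in\mathbb F^N$ with the following property. For every state $\psi$, if $J\psi$ is measured in the bases $\theta(\sigma)$ with outcome $x$, then $x+z(\sigma)$ belongs to $\mathcal C$, and it has label $b$ with probability $|\langle e_{\sigma,b}|\psi\rangle|^2$.*

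**Proof.** By injectivity on $\mathcal L(N-2)$, there is a vector $\theta$ such that $\theta\cdot f(P)=\sigma\cdot f(Q)$ on that space. For $f\in V$, consider

$$\xi(f)=\prod_{i=1}^N\varphi_{\theta_i}(f(P_i))\Big/\prod_{j=1}^k\varphi_{\sigma_j}(f(Q_j)).$$

Apply Eq. (5) to $\xi(f+f')$. The signs from the numerator and denominator cancel, since $ff'\in\mathcal L(N-2)$. Thus $\xi$ is a character of the additive group of $V$, and we can write $\xi(f)=(-1)^{\mathrm{tr}(z\cdot f(P))}$ for some $z\in\mathbb F^N$. Up to a factor independent of $x$ and $y$,

$$\langle y|J^\dagger|e_{\theta,x}\rangle\ \propto\ \prod_{j=1}^k\varphi_{\sigma_j}(y_j)\sum_{f\in V:\ f(Q)=y}(-1)^{\mathrm{tr}((x+z)\cdot f(P))}.$$

The sum is zero unless $(x+z)\cdot f(P)$ vanishes on the $\mathbb F$-linear space $\{f\in V:f(Q)=0\}$, that is, unless $x+z\in\mathcal C$. If $x+z$ has label $b$, every term equals $(-1)^{\mathrm{tr}(b\cdot y)}$, and $J^\dagger e_{\theta,x}$ is a fixed multiple of $e_{\sigma,b}$. All labels have equally many preimages. The probability of label $b$ is therefore proportional to $|\langle e_{\sigma,b}|\psi\rangle|^2$, and hence equal to it. ∎

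The *decoder* for $\sigma$ maps an outcome $x$ to the label of a codeword nearest to $x+z(\sigma)$. It does not depend on $\psi$.

**Lemma 4.** *In each of the following cases, depolarizing at rate $\eta$ changes the distribution of the decoded label by at most $2^{-\Omega(k)}$ in total variation, uniformly in $\sigma$ and $\psi$.*

1. *$\eta\le1/150$, $\ell=16$, and the noise acts on the $36N$ qubits given by Fact 9.*
2. *$\eta<1/2$, $\ell$ is large enough in terms of $\eta$, and the noise acts on the $N$ systems of dimension $q$.*

**Proof.** In the first case, each measured bit is flipped independently with probability $\eta/2$. The symbols $x_i$ are thus corrupted independently, each with probability at most $18\eta\le0.12$. The decoder corrects up to $w/2=\frac7{52}N>0.134N$ errors, and Hoeffding's inequality gives the claim.

In the second case, fix $\eta'$ with $\eta<\eta'<1/2$. Since $w/N$ tends to $1/2$ as $\ell$ grows, we can choose $\ell$ so that $q^{w/N-\eta'}\ge4$. The noise adds to $x$ an independent vector $\nu$ that is uniform on a random set $E$ of positions and zero elsewhere. We have $|E|\le\eta'N$ except with probability $2^{-\Omega(k)}$. Fix such an $E$.

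Decoding can fail only if some nonzero $a\in\mathcal C$ agrees with $\nu$ on a set $S$ of at least $(1-\eta')N$ positions. For a given $S$, the Singleton bound shows that at most $q^{N-|S\setminus E|-w}$ nonzero codewords vanish on $S\setminus E$. Each agrees with $\nu$ on $S\cap E$ with probability $q^{-|S\cap E|}$. Summing over $S$, the failure probability is at most $2^Nq^{\eta'N-w}\le2^{-N}$. ∎

**Proof of Theorem 5.** We begin with the second statement. Choose $\ell$ as in Lemma 4, with $d=2$ in the first case and $d=q$ in the second. Take the largest $k$ in Fact 10 for which the encoding uses at most $m$ systems, so that $k=\Theta(m)$. Any remaining custodians receive a fixed product state and a fixed measurement, and the decoder ignores their outputs.

Let $T=2k$. For each $f\in\mathcal F_T$, consider the function of $\sigma\in\mathbb F^k$ obtained by running $f$ on the measurements prescribed by $\theta(\sigma)$ and decoding the result, with $\bot$ mapped to $\bot$. These functions form a set $\mathcal F$ that does not depend on $\psi$. By Lemma 1 and because $R\ge3$,

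$$\lg|\mathcal F|=O(k^24^k)=O(2^{Rk}/k^5).$$

Apply Lemma 2 to $k$ systems of dimension $q$ with the bases of Fact 8. It provides a state $\psi$ for which the family $p_b(\sigma)=|\langle e_{\sigma,b}|\psi\rangle|^2$ is $O(1/k)$-unpredictable for $\mathcal F$. Our state is the encoding of this $\psi$.

Take any protocol with error at most $\varepsilon$ for the depolarized state. Run it on $\theta(\sigma)$ for uniform $\sigma$ and decode. By Lemmas 3 and 4, this samples $p(\sigma)$ with error at most $\varepsilon+2^{-\Omega(k)}$. Theorem 1 gives

$$\mathbf P\{\tau\le2k\}\le\sqrt{e\varepsilon}+O(k^{-1/2}),$$

which proves the bound on the expected time for some $\sigma$.

The first statement holds for every depolarized state, by a familiar polytope argument [22]. Move the noise from the state to the measurement, so that each POVM element $M_j$ becomes $M_j'=(1-\eta)M_j+\eta\,\mathrm{Tr}(M_j)I/d$. The depolarized density matrices form a compact subset of the relative interior of the set of density matrices. They are therefore contained in the convex hull of finitely many density matrices $\omega_1,\dots,\omega_L$, which depend only on $d$ and $\eta$.

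Write $M'_j=\sum_la_{jl}\,\omega_l$ with $a_{jl}\ge0$, and let $u_l=\sum_ja_{jl}$. The vector $u$ belongs to the fixed bounded polytope $\{u\ge0:\sum_lu_l\omega_l=I\}$. The custodian draws a random vertex $u^*$ with mean $u$ and sends its name to the leader. The leader samples the joint outcome of the POVMs $\{u^*_l\omega_l\}_l$ on the noiseless state, and returns to each custodian his outcome $l$. The custodian outputs $j$ with probability $a_{jl}/u_l$. On average this implements $M'_j$ exactly, with $O(1)$ bits per custodian. ∎

## 6. Conclusion, Discussion and Open Problems

The parallel approach to remote sampling extends to every state of bounded rank along a balanced tree, but not to entanglement in general. For almost all pure states of many systems, the time required is proportional to the total number of qubits, even with unlimited shared randomness and any number of scheduled helpers. For the noisy states of Section 5, the single leader of Ref. [1] is already optimal up to a constant factor.

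We have not determined the time needed for arbitrary noiseless measurements when helpers are few. For fixed $d$ and almost all states, it lies between $\Omega(m)$ and $O(m\log m)$. By Theorem 3, any proof of a superlinear bound would have to use the limit on the number of helpers, which our count of scheduled protocols ignores.

A second question concerns noise rates of $1/2$ and above. Our construction stops there because products of two functions in $V$ must be determined by their $N$ values. Can sufficiently noisy entanglement always be simulated in sublinear expected time, even while it remains nonlocal? In addition, the hard parameters in Theorem 5 are correlated across custodians, whereas those in Theorem 2 are independent. We do not know whether noise and independent parameters together still allow a linear lower bound.

Finally, all our hard states involve a random choice. It would be interesting to exhibit an explicit family that requires more than polylogarithmic time.
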